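\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vs}{\vec\sigma}
\newcommand{\PP}{\mathbf P}
\begin{document}
\title{{\bf Neural Networks of Hopfield Type with Unequally Distorted Patterns (exact results)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $n$ neurons is trained by the Hebb rule on $p<n$ copies of a standard, the $l$-th copy being distorted in its $l$-th coordinate. For equal distortions, Litinsky showed that, away from the transition points, the fixed points form a single class of vectors equidistant from the standard. We drop the assumption of equality. The largest number of classes that can hold fixed points at once is of order $n/(n-p+\sqrt n)$, and counting the fixed points is \#P-hard. We then take independent, identically distributed distortions of order $p$, with $p/n\to\alpha>0$, finite variance, and a bounded density that is regular at one specified point. With probability tending to one we list all fixed points whose overlap with the standard exceeds a constant, and we find the limit law of their number. We also give a condition under which there are no others, and determine the exponential growth rate of the total number. This rate can depend on the parity of $n$.
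\end{abstract}

We study the fixed points of a network of $n$ neurons whose connection matrix $\bf J$ is ${\bf S}^T{\bf S}$ with the diagonal set to zero, where
$${\bf S}=\begin{pmatrix}
1-d_1&1&\ldots&1&1&\ldots&1\\
1&1-d_2&\ldots&1&1&\ldots&1\\
\vdots&\vdots&\ddots&\vdots&\vdots&&\vdots\\
1&1&\ldots&1-d_p&1&\ldots&1\end{pmatrix}.$$
The rows are $p$ copies of the {\it standard} $(1,\ldots,1)$, each with its own real {\it distortion} $d_l$. Throughout, $1\le p<n$ and $q=n-p$. In a state $\vs\in\{\pm1\}^n$, neuron $i$ feels the field $h_i=\sum_jJ_{ij}\sigma_j$ and is {\it stable} if $\sigma_ih_i\ge0$. The state is a {\it fixed point} if all neurons are stable, and a {\it ground state} if it maximizes $({\bf J}\vs,\vs)$. Of each pair $\pm\vs$ we count only the vector with $\sigma_n=1$.

Our question is this: {\it what does the network remember when the errors made in the $p$ presentations of the standard are not all the same?}

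Every fixed point has the form
\begin{equation}\label{form}
\vs=(\sigma_1,\ldots,\sigma_p,1,\ldots,1)
\end{equation}
(see [1,2] and Lemma 1 below). The vectors (\ref{form}) with $k$ negative coordinates make up the {\it class} $\Sigma^{(k)}$. For $d_1=\ldots=d_p=x$, Litinsky [1,2] showed that the set of fixed points is one whole class, and that $\Sigma^{(k)}$ replaces $\Sigma^{(k-1)}$ at
\begin{equation}\label{lit}
x=p\,\frac{n-(2k-1)}{n+p-2(2k-1)},
\end{equation}
as long as $k\le p$ and the denominator is positive. For unequal distortions he determined the ground state [2,3]. As for the other fixed points, [2] reports simulations with nearly equal distortions, and proposes the case of random distortions without treating it. We know of no later treatment of these fixed points. They are the subject of the three theorems below, which are proved in the Appendix.

Put $d_i=0$ for $i>p$, and
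$$b_i=d_i-\frac p2,\qquad M=\sum_{i=1}^n\sigma_i,\qquad A=-\sum_{i=1}^nb_i\sigma_i,\qquad N=\{i:\sigma_i=-1\}.$$
Thus $M=n-2k$ is the {\it overlap} with the standard. Primed letters refer to a second vector $\vs'$, and
$$r(\vs,\vs')=\min(|N\setminus N'|,\,|N'\setminus N|).$$
A vector (\ref{form}) is {\it ordered} if $d_i\ge d_l$ whenever $i\in N$, $l\notin N$, $l\le p$. For a vector with $M\ge3$ and $A>0$ set
$$z_i=\frac A{b_i}-M\quad(z_i=+\infty\mbox{ if }b_i\le0),\qquad
\gamma=\min\Bigl(2,\ \min_i\bigl||z_i|-2\bigr|\Bigr).$$
Neuron $i$ is {\it free} if $|z_i|\le2$. The {\it subclass} of the vector consists of all vectors obtained by permuting its free coordinates. If there are $L$ free neurons and $j$ of them are negative, the subclass has $\binom Lj$ members.

First let the distortions grow in fixed proportions: $d_l=x\xi_l$, where $x>0$ and $\xi_1\ge\ldots\ge\xi_p$ are real. For $1\le k\le\min(p,n/2)$, a set $N\subset\{1,\ldots,p\}$ of size $k-1$, and an index $i\le p$ outside $N$, put
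\begin{equation}\label{thr}
x(N,i)=\frac{p\,(n-2k+1)}{D(N,i)},\qquad
D(N,i)=(n-2k)\xi_i+\sum_{l=1}^p\xi_l-2\sum_{l\in N}\xi_l,
\end{equation}
with $x(N,i)=\infty$ if $D(N,i)\le0$ or $\xi_i\le0$. Define
$$x_k=x(\{1,\ldots,k-1\},k),$$
$$x_k^-=x(\{p-k+2,\ldots,p\},1),\qquad x_k^+=x(\{1,\ldots,k-1\},p).$$
All three are taken to be $0$ for $k=0$ and $\infty$ for $k>\min(p,n/2)$.

\medskip
{\bf Theorem 1.} {\it
{\rm(a)} The numbers $x_k$ increase strictly until they become infinite. For $x_k<x<x_{k+1}$ the ordered fixed points are exactly the ordered vectors of $\Sigma^{(k)}$, and they are ground states.

{\rm(b)} Let $\xi_p>0$ and $0\le k\le\min(p,n/2-1)$. For $x_k^+<x<x_{k+1}^-$ the set of fixed points is exactly $\Sigma^{(k)}$. If $x<x_k^+$ or $x>x_{k+1}^-$, some vector of $\Sigma^{(k)}$ is not a fixed point.

{\rm(c)} Let $\vs^*$ be an ordered fixed point with overlap $M\ge3$, and let $\gamma$ refer to $\vs^*$. Among the vectors $\vs'$ of the form (\ref{form}) that satisfy
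\begin{equation}\label{ball}
8\,r(\vs^*,\vs')<\gamma\,\bigl(\min(M,M')-2\bigr),
\end{equation}
the fixed points are exactly those in the subclass of $\vs^*$.}

\medskip
For equal distortions every vector (\ref{form}) is ordered, and for $\xi_l\equiv1$ formula (\ref{thr}) becomes (\ref{lit}). So part (a) contains the theorem of [1] for $p<n$; nonpositive equal distortions correspond to $\xi_l\equiv-1$ and $\xi_l\equiv0$. The ground state criterion in (a) is Litinsky's: it is stated, in another form and without proof, in [3, Theorem 3]. Part (b) says exactly how far a whole class survives the loss of symmetry, and so accounts for the simulations of [2]. Part (c) describes what takes its place.

Without symmetry, fixed points may lie in different classes. The next theorem gives the sharp limits of this effect.

\medskip
{\bf Theorem 2.} {\it Let the distortions be arbitrary real numbers.

{\rm(a)} Let $\vs\in\Sigma^{(k)}$ and $\vs'\in\Sigma^{(k')}$, where $k<k'$ and $n-2k'\ge3$. If both are fixed points, then
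\begin{equation}\label{coex}
(k'-k-1)(n-2k'-2)\le2\,r(\vs,\vs').
\end{equation}
Conversely, if (\ref{coex}) holds and $2(k+k')<n+p$, then both are fixed points for some positive distortions.

{\rm(b)} If $n\ge2p+3$, all fixed points lie in at most two consecutive classes. For all $p<n$, the maximum over the distortions of the number of classes containing a fixed point lies between two absolute positive multiples of
$$\frac n{n-p+\sqrt n}.$$

{\rm(c)} Counting the fixed points for given positive rational distortions is \#P-hard, even when $n=3p+7$.}

\medskip
The condition $2(k+k')<n+p$ holds for any two classes that occur with equal distortions. By (c), an efficient general rule for counting the fixed points is not to be expected. For typical distortions, however, an explicit answer exists.

The points (\ref{lit}) are at least $p/2$, so we take distortions of order $p$:
$$d_l=p\,(1/2+\beta_l),\qquad n\to\infty,\qquad p/n\to\alpha\in(0,1].$$
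Here the $\beta_l$ are independent, with a common bounded density $f$ and finite variance. Put
$$\mu=\alpha f(b)\,db+(1-\alpha)\delta_{-1/2},$$
$$m(\tau)=\int\sgn(\tau-b)\,d\mu,\qquad a(\tau)=\int b\,\sgn(b-\tau)\,d\mu.$$
There is exactly one $t>0$ with $m(t)>0$ and $a(t)=t\,m(t)$ (Appendix, $4^\circ$). We call $f$ {\it regular} if it is continuous and positive at $t$, or vanishes in a neighbourhood of $t$. Write
$$m=m(t),\qquad\lambda=\frac{4\alpha\,tf(t)}m .$$

Fix the parity of $n$. A measurable function $\psi:\mathbb R\to[-1,1]$ is {\it admissible} if
$$\int\psi\,d\mu=\int b\,\psi\,d\mu=0$$
and there are an integer $\nu\ge-1$ of that parity and a number $\theta\ge\max(0,1-\nu/2)$ such that, $\mu$-almost everywhere,
\begin{equation}\label{adm}
\psi(b)=-1\ \mbox{ if }(\nu-2)b>\theta,\qquad\psi(b)=1\ \mbox{ if }(\nu+2)b<\theta.
\end{equation}
Let $H(s)=-\frac{1+s}2\ln\frac{1+s}2-\frac{1-s}2\ln\frac{1-s}2$. Let $\Phi$ be the supremum of $\int H(\psi)\,d\mu$ over the admissible functions, with $\Phi=0$ if there are none. The following theorem is our main result.

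\medskip
{\bf Theorem 3.} {\it Let the distortions be random as above, with $f$ regular.

{\rm(a)} With probability tending to one there is a unique ordered fixed point $\vs^*$, and the fixed points with overlap greater than $3+4/m$ are exactly the $\binom Lj$ vectors of its subclass. Their common overlap, divided by $n$, tends to $m$ in probability, and
\begin{equation}\label{law}
\PP(L=l,\ j=i)\to\frac{e^{-\lambda}}{1+\lambda}\,\frac{\lambda^l}{l!},\qquad0\le i\le l.
\end{equation}

{\rm(b)} Let $n\to\infty$ with fixed parity. If there is no admissible function, then with probability tending to one this subclass is the entire set of fixed points. Whether or not there is one, the total number $\mathcal N$ of fixed points satisfies $n^{-1}\ln\mathcal N\to\Phi$ in probability.}

\medskip
So the picture of [1], one class and a binomial number of fixed points, reappears on a bounded random set of free neurons. Under the limit law (\ref{law}), the number $\binom Lj$ has mean $e^\lambda/(1+\lambda)$, and it equals $1$ with probability $(2-e^{-\lambda})/(1+\lambda)$.

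For an admissible $\psi$, the measure $(1-\psi)\,d\mu$ is a probability measure on $b>0$, bounded by $2\mu$, with the same mean as $\mu$. Hence there is no admissible function if $\mu(b>0)<1/2$ or if $\int b\,d\mu\le0$. In particular, for $\alpha<1/2$ Theorem 3 lists all fixed points for every regular $f$.

Parity does matter. Let $p=n-1$, and let the $d_l$ be uniform on $[0,xp]$ with $x>1$. Then $\mathcal N$ converges in law to $\binom Lj$ for $x<x_c$ and grows exponentially for $x>x_c$, where (Appendix, $6^\circ$)
$$x_c=2\ \mbox{ for even }n,\qquad x_c=8/3\ \mbox{ for odd }n.$$
Theorem 3 does not cover irregular $f$. In the borderline case, where admissible functions exist but $\Phi=0$, it does not decide whether there are fixed points of bounded overlap.

In the language of the Ising model, these theorems describe the states stable under single flips for the couplings $J_{ij}=-(b_i+b_j)$. Mean numbers of such states have been computed for the mean-field random-field ferromagnet [4] and for Fisher's geometric model [5], and finite limits similar to $e^\lambda/(1+\lambda)$ occur there. Our computation in $4^\circ$ is a first-moment calculation of the same kind. Theorems 1(c) and 2(a) turn it into a description of the set itself. A limit law in an exponential regime of Fisher's model was derived in [6]. Lemma 2 is an analogue of a known property of the peaks of submodular functions; see [7].

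\section*{Appendix}

{\bf $1^\circ$. Stability conditions.}
For $i\ne j$ we have $J_{ij}=p-d_i-d_j=-(b_i+b_j)$. Therefore
$$h_i=A-(M-2\sigma_i)b_i,\qquad({\bf J}\vs,\vs)=2MA+2\sum_ib_i,$$
and $\vs$ is a fixed point if and only if
\begin{equation}\label{stab}
(M-2)b_i\le A\quad(i\notin N),\qquad A\le(M+2)b_i\quad(i\in N).
\end{equation}
For $M\ge3$ and $A>0$ this says that $z_i\ge-2$ off $N$ and $z_i\le2$ on $N$. The conditions are homogeneous in $b$. Consequently any choice of $b_1,\ldots,b_p>0$ and $b_{p+1}=\ldots=b_n=-c<0$ is realized, after rescaling, by positive distortions. We write $b(P)=\sum_{i\in P}b_i$.

\medskip
{\bf Lemma 1.} {\it A fixed point with $\sigma_n=1$ has $M\ge-1$ and $A\ge0$, and $A>0$ unless $M=2$. Moreover $b_i\ge A/(M+2)\ge0$ on $N$, so the fixed point has the form (\ref{form}).}

{\it Proof.} First take any solution of (\ref{stab}) with $M\ge2$, whatever the sign of $\sigma_n$. If $M=2$, a positive neuron gives $A\ge0$. Suppose that $M\ge3$ and $A\le0$, and put $\tau=A/M$. By (\ref{stab}), $b_i\le\tau$ off $N$ and $b_i\ge\tau$ on $N$. Hence
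$$\sum|\tau-b_i|=\sum(\tau-b_i)\sigma_i=2A\le0.$$
So all $b_i=\tau=0$, contrary to $b_n=-p/2$. Thus $A>0$ if $M\ge3$.

For $M\ge2$ we now have $b_i\ge0$ on $N$, and so $\sigma_n=1$. Applying this to $-\vs$ shows that a fixed point with $\sigma_n=1$ has $M\ge-1$. If $|M|\le1$, neuron $n$ gives $A\ge(2-M)p/2>0$. The last assertion follows from (\ref{stab}). $\square$

\medskip
{\bf Lemma 2.} {\it If two fixed points have $N\subsetneq N'$, then $N'=N\cup\{i\}$ for some $i\le p$ with $b_i>0$, and $h_i=0$ at both.}

{\it Proof.} By Lemma 1, $A'=A+2b(N'\setminus N)\ge A\ge0$. Also $A'>0$, since $M$ and $M'$ are not both $2$. So for $i\in N'\setminus N$ we have $b_i>0$ and
$$(M-2)b_i\le A\le A'-2b_i\le M'b_i\le(M-2)b_i .$$
Equality holds throughout. $\square$

\medskip
{\bf Lemma 3.} {\it Let $\vs\ne\vs'$ be fixed points with $M'=M-2\Delta\ge3$, where $\Delta\ge0$. Put $r=r(\vs,\vs')$ and $\eta=8r/(M'-2)$. If $i$ minimizes $b_i$ over $N'\setminus N$, then}
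\begin{equation}\label{key}
z_i(\vs)\ge-2,\qquad z_i(\vs')\le2,\qquad z_i(\vs')-z_i(\vs)\ge4\Delta-\eta.
\end{equation}

{\it Proof.} The first two inequalities express the stability of neuron $i$, and $b_i>0$. The sets $P=N'\setminus N$ and $Q=N\setminus N'$ have sizes $r+\Delta$ and $r$. For $l\in Q$, stability at $\vs'$ gives
$$b_l\le\frac{A'}{M'-2}\le\frac{M'+2}{M'-2}\,b_i.$$
Hence $A'-A=2b(P)-2b(Q)\ge(2\Delta-\eta)b_i$. Divide by $b_i$ and add $M-M'=2\Delta$. $\square$

\bigskip
{\bf $2^\circ$. Proof of Theorem 1.}
If the negative neurons other than $i$ form a set $N$ of size $k-1$, substitution gives
\begin{equation}\label{field}
h_i=p\,(n-2k+1)-xD(N,i).
\end{equation}

(a) Let $D_k$ be the denominator of $x_k$. Suppose that $k\ge1$ and $x_{k+1}<\infty$. Then $\xi_k\ge\xi_{k+1}>0$ and $M=n-2k\ge2$. Put $Y=\sum_{l>k}\xi_l-\sum_{l\le k}\xi_l$, so that $Y\le(p-2k)\xi_k$. We have $D_k=(M+2)\xi_k+Y$ and $D_{k+1}=(M-2)\xi_{k+1}+Y$. Hence
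$$(M-1)D_k-(M+1)D_{k+1}\ge2M\xi_k-2Y\ge2q\xi_k>0,$$
which gives $D_k>0$ and $x_k<x_{k+1}$.

Take an ordered fixed point in $\Sigma^{(k)}$. After permuting equal distortions, $N=\{1,\ldots,k\}$. If $k\ge1$, then $b_k\ge0$ by Lemma 1, so $\xi_k>0$. The overlap is not $-1$, since otherwise $A=b_k+\sum_i|b_i-b_k|>b_k$, contrary to (\ref{stab}). Thus $k\le n/2$. Formula (\ref{field}) for the neurons $k$ and $k+1$ now gives $x_k\le x\le x_{k+1}$. (The first inequality is trivial if $k=0$, the second if $x_{k+1}=\infty$.)

It remains to find an ordered ground state. Maximize $MA$ over all of $\{\pm1\}^n$, choosing the sign so that $M\ge0$. Moving the minus signs to the largest $b_i$ does not decrease $A$, so the resulting vector $\vs$ is still a maximizer. If $\sigma_n=-1$, Lemma 1 for $-\vs$ gives $b_i\ge0>b_n$ at the positive neurons of $\vs$, contrary to the construction. So $\vs$ is an ordered fixed point, and for $x_k<x<x_{k+1}$ it must lie in $\Sigma^{(k)}$. The other ordered vectors of this class differ from it by permutations of equal distortions.

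(b) For $1\le k\le\min(p,n/2)$, the pairs $(N,i)$ that define $x_k^-$ and $x_k^+$ respectively maximize and minimize $D(N,i)$. In particular $x_k^-\le x_k\le x_k^+$. Together with (\ref{field}) this proves the second assertion. It also shows that, for $x_k^+<x<x_{k+1}^-$, we have $\sigma_ih_i>0$ for all $i\le p$ and all $\vs\in\Sigma^{(k)}$.

If $k=0$ or $k=p$, the only vector of the class is a fixed point by (a). Otherwise $b_1\ge0$, by (a) and Lemma 1. The minimum of $A$ over the class is attained at $N=\{p-k+1,\ldots,p\}$, where the stability of neuron $1$ gives $A\ge(M-2)b_1\ge0$. So the last $q$ neurons are stable throughout the class as well. Finally, the negative set of a fixed point of another class would contain, or be contained in, that of a vector of $\Sigma^{(k)}$. Lemma 2 excludes this.

(c) Put $r=r(\vs^*,\vs')$ and $\eta=8r/(\min(M,M')-2)$. By (\ref{ball}), $M'\ge3$ and $\eta<\gamma\le2$. Unprimed letters refer to $\vs^*$.

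Let $\vs'\ne\vs^*$ be a fixed point. If $M'\ne M$, apply Lemma 3 to the two vectors in the appropriate order. As $\Delta\ge1$, (\ref{key}) puts some $z_i(\vs^*)$ within $\eta$ of $-2$ or of $2$, contrary to $\eta<\gamma$. So $M'=M$. Now (\ref{key}) gives $-2\le z_l(\vs^*)\le2+\eta$ for every $l\in N'\setminus N$. Since $\eta<\gamma$, these neurons are free. As $\vs^*$ is ordered, $A'\le A$. Hence for $l\in N\setminus N'$ we have $-2\le z_l(\vs')\le z_l(\vs^*)\le2$, and these neurons are free too. So $\vs'$ is in the subclass.

Conversely, let $\vs'$ be in the subclass. The free $b_i$ lie in an interval of length $4A/(M^2-4)$, so
$$0<A\Bigl(1-\frac\eta{M+2}\Bigr)\le A'\le A.$$
A negative neuron of $\vs'$ has $z_i(\vs')\le z_i(\vs^*)\le2$. A positive neuron of $\vs'$ with $b_i>0$ has $z_i(\vs^*)\ge-2+\gamma$, whence
$$\frac{A'}{b_i}\ge(M-2+\gamma)\Bigl(1-\frac\eta{M+2}\Bigr)\ge M-2+\gamma-\eta>M-2.$$
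Positive neurons with $b_i\le0$ are stable because $A'>0$. $\square$

\bigskip
{\bf $3^\circ$. Proof of Theorem 2.}
(a) Put $\Delta=k'-k$. By (\ref{key}), $4\Delta-\eta\le4$, which is (\ref{coex}).

For the converse put $\omega=2(\Delta-1)/r$, or $\omega=0$ if $\Delta=1$. By (\ref{coex}), $\omega\le4/(M'-2)$. Take $b_i=1+\omega$ on $N\setminus N'$, $b_i=1$ for the other $i\le p$, and $b_i=-c$ for $i>p$, where $cq=n+p-2(k+k')>0$. Then
$$A'=2k'-p-r\omega+cq=M'+2,\qquad A=A'-2\Delta+2r\omega=M-2.$$
Both vectors satisfy (\ref{stab}).

(b) If $n\ge2p+3$, every class has overlap at least $3$, and $2r\le2(p-k')<n-2k'-2$. So (\ref{coex}) forces $k'=k+1$.

Call a class occupied if it contains a fixed point. We always have $2r\le p$. Hence, by (\ref{coex}), for any $T\ge3$ there are at most $2+p/(T-2)$ occupied classes with $M\ge T$. Taking $T=\sqrt n+2$ and recalling that $M\ge-1$, we get $O(\sqrt n)$ occupied classes in all.

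Next, a fixed point with $M\ge3$ satisfies
$$A=b(N)-b(\{1,\ldots,p\}\setminus N)+\frac{qp}2>\frac{kA}{M+2}-\frac{(p-k)A}{M-2}.$$
Since $A>0$ and $2k-p=q-M$, this gives $qM<2M^2+2p$. So $M\ge q/4$ or $M<4p/q$. For $q\ge16$, taking $T=q/4$ leaves $O(1+p/q)=O(n/q)$ occupied classes. For $q<16$ this bound is trivial. The two bounds together give the upper estimate.

For the lower estimate put $p_0=\lfloor p/2\rfloor$ and $T=\lfloor\min(p_0/(3q),\sqrt{p_0/3})\rfloor$, and suppose that $T\ge2$. Take $b_i=1+1/T$ for $i\le p_0$, $b_i=1$ for $p_0<i\le p$, and $b_i=-1$ for $i>p$. Let $2\le M\le T$ with $M\equiv n\pmod2$, and put $k=(n-M)/2$; then $0\le k\le p$. A vector of $\Sigma^{(k)}$ with $u$ minus signs among the first $p_0$ coordinates has
$$A=2q-M+(2u-p_0)/T.$$
The least possible $u$ is at most $q/2$, and it gives $A<0$. The greatest is at least $p_0-T/2$, and it gives $A>M$. Consecutive values of $A$ differ by $2/T\le1$, so some vector has $M-1\le A\le M$. This vector satisfies (\ref{stab}).

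Thus, for any $T$, at least $\max(1,\lfloor(T-1)/2\rfloor)$ classes can be occupied. This has the required order when $p\ge n/2$. When $p<n/2$ we have $n/(q+\sqrt n)<2$, and one class suffices.

(c) Given positive integers $w_1,\ldots,w_{p-1}$ with sum $W$ and an integer $0<B\le W$, it is \#P-hard to count the subsets of weight at least $B$. Up to taking complements, this is the knapsack counting problem; see [8]. It suffices to count such subsets of each size $k=1,\ldots,p-1$.

Put $n=3p+7$, $M=n-2k\ge11$, $\epsilon=1/(nW)$, and
$$b_l=1+\epsilon w_l\ \ (l<p),\qquad b_p=\frac{M+2\epsilon B}{M-2},\qquad b_l=-c\ \ (l>p),$$
where $cq=n+p-4k-1+\epsilon W+b_p>0$. A vector of $\Sigma^{(k+\Delta)}$ has overlap $M-2\Delta$ and $A=M+2\Delta+e$, where
$$e=2\epsilon\sum_{l\in N,\ l<p}w_l+2(b_p-1){\bf 1}_{p\in N}\in[0,1).$$
If $\Delta\ge1$, some neuron $l<p$ is negative, and it violates (\ref{stab}). If $\Delta\le-1$, some neuron $l<p$ is positive, and it violates (\ref{stab}). If $\Delta=0$, the only condition that can fail is the one for neuron $p$ when it is positive. That condition reads $\sum_{l\in N}w_l\ge B$. So the number of fixed points is $\binom{p-1}{k-1}$ plus the required count. $\square$

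\bigskip
{\bf $4^\circ$. Proof of Theorem 3(a).}
From now on we divide all $b_i$ by $p$. Then $b_i=\beta_i$ for $i\le p$, and $b_i=-1/2$ for $i>p$.

First we check that $t$ is well defined. The set $\{\tau>0:m(\tau)>0\}$ is a half-line $(t_0,\infty)$ with $t_0m(t_0)=0$. On it the function $\tau m(\tau)-a(\tau)$ is locally absolutely continuous, has derivative $m(\tau)+4\alpha\tau f(\tau)>0$, and tends to infinity. Its value at $t_0$ is $-\int|b-t_0|\,d\mu<0$. So it has exactly one zero $t$. Let $m_n,a_n$ be defined with $p/n$ in place of $\alpha$. By the change of sign at $t$, there are $t_n\to t$ with $a_n(t_n)=t_nm_n(t_n)$.

Until further notice $f$ is continuous and positive at $t$. We need the following form of the local limit theorem.

\medskip
{\bf Lemma 4.} {\it Fix $l\ge0$. Let $\tau_n\to t$, and let $I_n\ni\tau_n$ be intervals of length $O(1/n)$. Let $(K,Z)$ be the sum of $p-l$ independent copies of $({\bf 1}_{b>\tau_n},\ b\sgn(b-\tau_n))$, where $b$ has density $f$ conditioned on $b\notin I_n$. Let $G_n(\kappa,\zeta)$ be $\PP(K=\kappa)$ times the continuous density of $Z$ at $\zeta$ given $K=\kappa$. If the $\kappa_n$ are integers and $((\kappa_n,\zeta_n)-{\bf E}(K,Z))/\sqrt n\to v$, then $nG_n(\kappa_n,\zeta_n)\to g(v)$. Here $g$ is a Gaussian probability density on $\mathbb R^2$ depending only on $f$ and $\alpha$.}

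{\it Proof.} The variable $K$ is binomial, with parameter tending to $\PP(\beta_1>t)\in(0,1)$, and the de Moivre--Laplace theorem applies to it.

Given $K=\kappa_n$, the variable $Z$ is a sum of two groups of independent terms, identically distributed within each group. The sizes of the groups are asymptotically proportional to $n$. The two densities are uniformly bounded, and they converge in $L^1((1+b^2)db)$ to the densities of $\beta_1$ given $\beta_1>t$ and of $-\beta_1$ given $\beta_1<t$. So the Lindeberg central limit theorem holds. Also, for large $n$ the two characteristic functions satisfy $|\chi(s)|\le e^{-c\min(s^2,1)}$ and, by Plancherel's identity, $\int|\chi|^2\le C$, with constants independent of $n$. In the Fourier inversion formula the range $|s|>1$ is therefore exponentially small, and on $|s|\le1$ dominated convergence applies after scaling by $\sqrt n$. As in the classical proof [9, XV.5], the rescaled density converges uniformly to a normal density.

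The conditional mean of $Z$ is ${\bf E}Z+c_n(\kappa_n-{\bf E}K)$, where $c_n$ converges to the difference of the means of the two limit densities. So the product of the two limits is a Gaussian density in $v$. $\square$

\medskip
{\it The ordered fixed point.} Fix integers $0\le i\le l$ and numbers $0<\delta<1$, $R>0$. Put $\tau=A/M$ and write
$$M=n\,m_n(t_n)+\sqrt n\,X,\qquad\tau=t_n+Y/\sqrt n.$$
Let $E_{l,i}$ be the event that there is an ordered fixed point with $|X|,|Y|\le R$, $L=l$, $j=i$ and $\gamma>\delta$. Almost surely $b_1,\ldots,b_p$ are distinct, so the ordered vectors have nested negative sets. By Lemma 2, an ordered fixed point with $\gamma>0$ is the only ordered fixed point. Hence the events $E_{l,i}$ are disjoint, and so are their parts with different $M$.

Given $M$ and $\tau$, put
$$U=\Bigl(\frac{\tau M}{M-2-\delta},\infty\Bigr),\qquad V=\Bigl(-\infty,\frac{\tau M}{M+2+\delta}\Bigr),$$
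$$F=\Bigl(\frac{\tau M}{M+2-\delta},\frac{\tau M}{M-2+\delta}\Bigr).$$
The event requires that $l$ of the numbers $b_1,\ldots,b_p$ lie in $F$, that $(n-M)/2-i$ lie in $U$, and that the rest lie in $V$. The negative neurons are those in $U$ and the top $i$ in $F$, and this vector must have $A=\tau M$. Sum over the allocations of the indices, and replace one of the variables outside $F$ by $\tau$. The Jacobian is $M$, and we obtain
\begin{multline*}
\PP(E_{l,i})=\sum_M\int M\,d\tau\,\binom pl\,\PP(\beta_1\in U\cup V)^{p-l}\\
\times\int_{F^l}G_n\Bigl(\frac{n-M}2-i,\ \tau M-\frac q2-w(y)\Bigr)\prod_{s=1}^lf(y_s)\,dy .
\end{multline*}
Here $M\equiv n\pmod 2$ and $\tau$ range over $|X|,|Y|\le R$. The function $G_n$ is that of Lemma 4 with $\tau_n=\tau$ and $I_n=\mathbb R\setminus(U\cup V)$. The term $w(y)=O(1)$ is the sum of the $i$ largest $y_s$ minus the sum of the others.

Put $\varphi=\alpha f(t)$. The following limits are uniform for $|X|,|Y|\le R$. By the continuity of $f$ at $t$,
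$$p\,\PP(\beta_1\in F)\to\lambda(1-\delta/2),\qquad\PP(\beta_1\in U\cup V)^{p-l}\to e^{-\lambda(1+\delta/2)}.$$
The conditioning in Lemma 4 changes the mean of each term by $O(1/n)$, so
$${\bf E}(K,Z)=\bigl(n(1-m_n(\tau))/2,\ n\,a_n(\tau)-q/2\bigr)+O(1).$$
Near $t$ we have $m_n'(\tau)=2(p/n)f(\tau)$ and $a_n'(\tau)=-2(p/n)\tau f(\tau)$ almost everywhere. Hence the argument of $G_n$, centred and divided by $\sqrt n$, equals
$$\Lambda(X,Y)+o(1),\qquad\Lambda(X,Y)=\bigl(\varphi Y-X/2,\ tX+(m+2t\varphi)Y\bigr).$$
Lemma 4 holds along all sequences, so it applies uniformly here. The values of $X$ are spaced $2/\sqrt n$ apart, and $M\,d\tau\sim m\sqrt n\,dY$. Therefore
$$\PP(E_{l,i})\to\frac{(\lambda(1-\delta/2))^l}{l!}\,e^{-\lambda(1+\delta/2)}\cdot\frac m2\iint_{|X|,|Y|\le R}g(\Lambda(X,Y))\,dX\,dY.$$
Now $|\det\Lambda|=(m+4t\varphi)/2=m(1+\lambda)/2$. As $R\to\infty$ and $\delta\to0$, the last expression tends to the right side of (\ref{law}). These limits sum to one over $0\le i\le l$, because $\sum_l(l+1)\lambda^l/l!=(1+\lambda)e^\lambda$.

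Since the events are disjoint, this proves (\ref{law}). It also proves that, with probability tending to one, there is a unique ordered fixed point $\vs^*$, and that for this point
\begin{equation}\label{tight}
\begin{gathered}
M/n\to m\ \mbox{ and }\ A/M\to t\ \mbox{ in probability},\\
L\ \mbox{ and }\ 1/\gamma\ \mbox{ are bounded in probability}.
\end{gathered}
\end{equation}

If instead $f$ vanishes near $t$, take $\sigma_i^*=\sgn(t-b_i)$. The law of large numbers gives $M/n\to m$ and $A/M\to t$. So with probability tending to one, $\vs^*$ is an ordered fixed point with $L=0$ and $\gamma=2$. The same conclusions follow, with $\lambda=0$.

\medskip
{\it The other fixed points.} Unprimed letters refer to $\vs^*$, and all assertions below hold with probability tending to one. Let $\vs'$ be a fixed point with $M'\ge3$, and put $r=r(\vs^*,\vs')$. If $M'<M/2$, then (\ref{coex}) gives
$$M'\le2+\frac p{M/4-1}<3+\frac4m.$$

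Suppose that $M'\ge M/2$ and $r\ge1$. For any $u\in N'\setminus N$ and $v\in N\setminus N'$, stability and the ordering of $\vs^*$ give
$$\frac{A'}{M'+2}\le b_u\le b_v\le\frac{A'}{M'-2},\qquad b_u\le\frac A{M-2}\le2t.$$
So at least $2r$ of the numbers $b_1,\ldots,b_p$ lie in an interval of length at most $8t/(M'-2)=O(1/n)$. By the Glivenko--Cantelli theorem and the boundedness of $f$, the maximum number of these points in such an interval is $o(n)$. Thus $r=o(n)$ uniformly in $\vs'$.

By (\ref{tight}), every fixed point with $M'\ge M/2$ therefore satisfies (\ref{ball}), and so lies in the subclass of $\vs^*$. Conversely, every member of the subclass has $r\le L$ and $M'=M$. It satisfies (\ref{ball}), and is a fixed point by Theorem 1(c). $\square$

\bigskip
{\bf $5^\circ$. Proof of Theorem 3(b).}
Let $\mathcal N_0$ be the number of fixed points with $M\le3+4/m$. By (a), with probability tending to one $\mathcal N=\mathcal N_0+\binom Lj$. The last term is at least $1$ and is bounded in probability.

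\medskip
{\it Upper bound.} Take the $\beta_l$ from one infinite sequence. Almost surely, the empirical measures of $b_1,\ldots,b_n$ converge weakly to $\mu$ and have bounded second moments. Fix such a realization, and any subsequence of $n$, of the given parity, along which $\mathcal N_0\ge1$.

The fixed points counted by $\mathcal N_0$ have $|N|\sim n/2$, so by (\ref{stab})
$$0\le A\le(M+2)\sum_i|b_i|\big/|N|=O(1).$$
Hence there is a set $\mathcal F$ of at least $\mathcal N_0/O(n)$ of them on which $M$ is constant and $A$ varies by at most $1/n$. Let $s_i$ be the average of $\sigma_i$ over $\mathcal F$. By the subadditivity of entropy, $\ln|\mathcal F|\le\sum_iH(s_i)$.

Pass to a further subsequence along which $M=\nu$, $A\to\theta$, and the empirical measures of the pairs $(b_i,s_i)$ converge to the law of a pair $(b,s)$. Put $\psi(b)={\bf E}(s\mid b)$. Lemma 1 and the stability of neuron $n$ give $\nu\ge-1$ and $\theta\ge\max(0,1-\nu/2)$. On a compact subset of either open set in (\ref{adm}), the conditions (\ref{stab}) force the stated sign for large $n$. So $\psi$ satisfies (\ref{adm}). Since $M/n\to0$ and $A/n\to0$, uniform integrability gives $\int\psi\,d\mu=\int b\psi\,d\mu=0$. Thus $\psi$ is admissible. By Jensen's inequality, along this subsequence
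$$\limsup n^{-1}\ln\mathcal N_0\le{\bf E}H(s)\le\int H(\psi)\,d\mu\le\Phi.$$
This proves the upper bound. It also shows that, if no admissible function exists, then almost surely $\mathcal N_0=0$ for all large $n$ of the given parity.

\medskip
{\it Lower bound.} We may assume that $\Phi>0$. Let $\psi$ be admissible, with parameters $\nu,\theta$ and with $\int H(\psi)\,d\mu>0$. Put $w_1=\theta/(\nu+2)$. Put $w_2=\theta/(\nu-2)$ if $\nu\ge3$, and $w_2=\infty$ otherwise. We may take $\psi=1$ everywhere below $w_1$ and $\psi=-1$ everywhere above $w_2$.

Almost surely, every $b_i\le w_2$ satisfies $(\nu-2)b_i\le\theta$. This is clear for $\nu\ge2$. For $\nu\le1$, both requirements in (\ref{adm}) apply on the set $\{(\nu-2)b>\theta\}$, so this set is $\mu$-null. It does not contain $-1/2$, because $\theta\ge1-\nu/2$. Consequently, for $0<\epsilon<w_2-w_1$, the conditions (\ref{stab}) hold for every vector with
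\begin{equation}\label{target}
\begin{gathered}
M=\nu,\qquad\theta\le A\le\theta+\epsilon,\\
\sigma_i=1\ \mbox{ if }b_i<w_1+\epsilon,\qquad\sigma_i=-1\ \mbox{ if }b_i>w_2.
\end{gathered}
\end{equation}

Choose a compact set $B\subset(w_1,w_2)$ with $\mu(B)>0$ and $\sup_B|\psi|<1$. For small $\epsilon$, change $\psi$ to $1$ on $[w_1,w_1+\epsilon)$, and add a term $c_1+c_2b$ on $B$ so that both integrals $\int\psi\,d\mu$ and $\int b\psi\,d\mu$ remain zero. This is possible because $\mu$ is absolutely continuous on $[0,\infty)$, so that $1$ and $b$ are linearly independent in $L^2(B,\mu)$. Moreover $c_1,c_2\to0$ as $\epsilon\to0$. The new function $\psi_\epsilon$ takes values in $[-1,1]$, and $\Phi_\epsilon=\int H(\psi_\epsilon)\,d\mu$ tends to $\int H(\psi)\,d\mu$.

Fix $\epsilon$. Choose disjoint closed intervals $I_1,I_2\subset(w_1+\epsilon,w_2)$, each meeting $B$ in a set of positive $\mu$-measure, whose union has diameter at most $\epsilon/2$. Given the $b_i$, draw the $\sigma_i$ independently with means $\psi_\epsilon(b_i)$. The drawn vector satisfies the second line of (\ref{target}). By the law of large numbers for the pairs $(b_i,\sigma_i)$, with probability tending to one it also has the following properties:
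\begin{itemize}
\item $M=o(n)$ and $A=o(n)$;
\item each of $I_1,I_2$ holds at least $cn$ neurons of each sign, for a constant $c>0$;
\item its probability, given the $b_i$, is $e^{-n\Phi_\epsilon+o(n)}$.
\end{itemize}
So, with probability tending to one over the $b_i$, at least $e^{n\Phi_\epsilon-o(n)}$ vectors have all these properties.

Take any of them. Since $M\equiv n\equiv\nu\pmod2$, we can make $M=\nu$ by $o(n)$ flips in $I_1$, and $A$ remains $o(n)$. An exchange of opposite signs between $I_1$ and $I_2$ preserves $M$. It moves $A$, in whichever direction we choose, by an amount between $2\,{\rm dist}(I_1,I_2)$ and $\epsilon$. After $o(n)$ exchanges (\ref{target}) holds. Only $o(n)$ coordinates have been changed, so each fixed point arises from at most $e^{o(n)}$ vectors. Thus $\mathcal N\ge e^{n\Phi_\epsilon-o(n)}$. Let $\epsilon\to0$ and take the supremum over $\psi$. $\square$

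\bigskip
{\bf $6^\circ$. Uniform distortions.}
Here $\alpha=1$, and $\mu$ is uniform on $[-1/2,\,x-1/2]$ with $x>1$. At the right end of this interval, $\tau m(\tau)-a(\tau)=(3x-2)/2>0$. So $t$ is an interior point and $f$ is regular.

Let $\psi$ be admissible, with $w_1,w_2$ as in $5^\circ$. The probability measure $(1-\psi)\,d\mu$ is carried by $[w_1,\infty)$, has density at most $2/x$, and has mean $(x-1)/2$. Hence $(x-1)/2\ge w_1+x/4$, that is,
$$x\ge2+4w_1.$$
This always gives $x\ge2$. For $\nu=\pm1$ we have $w_1\ge1/6$, so $x\ge8/3$. For $\nu\ge3$, the condition $\int\psi\,d\mu=0$ forces $w_2\ge(x-1)/2$. Then $w_1\ge w_2/5\ge(x-1)/10$, and again $x\ge8/3$. So there is no admissible function when $x<x_c$.

Let $x>x_c$. Take $(\nu,\theta)=(2,0)$ for even $n$ and $(\nu,\theta)=(1,1/2)$ for odd $n$, so that $x>2+4w_1$. Let $\psi_0$ equal $-1$ on $[w_1,w_1+x/2]$ and $1$ elsewhere, and let $\psi_1(b)=\sgn((x-1)/2-b)$. Both functions satisfy (\ref{adm}) and have zero integral, while $\int b\psi_0\,d\mu>0>\int b\psi_1\,d\mu$. A proper convex combination of them is admissible and has positive entropy. Hence $\Phi>0$. $\square$

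\vskip 4mm
\noindent
[1] L.B.~Litinsky. Highly symmetric neural networks of Hopfield type (exact results). arXiv:cond-mat/9804165 (1998).\\[1mm]
[2] L.B.~Litinskii. Fixed points of Hopfield type neural networks. arXiv:cond-mat/9906197. See also: High-symmetry Hopfield-type neural networks. Theor. and Math. Phys. {\bf 118}, 107 (1999).\\[1mm]
[3] L.B.~Litinskii. Some rigorous results for the Hopfield model. arXiv:cond-mat/0110364 (2001).\\[1mm]
[4] M.L.~Rosinberg, G.~Tarjus, F.J.~P\'erez-Reche. Stable, metastable and unstable states in the mean-field RFIM at $T=0$. arXiv:0807.3019 (2008).\\[1mm]
[5] S.~Hwang, S.-C.~Park, J.~Krug. Genotypic complexity of Fisher's geometric model. Genetics {\bf 206}, 1049 (2017); arXiv:1612.08790.\\[1mm]
[6] S.-C.~Park, S.~Hwang, J.~Krug. Distribution of the number of fitness maxima in Fisher's geometric model. arXiv:2002.10849 (2020).\\[1mm]
[7] S.~Pahujani, J.~Krug. Complexity and accessibility of random landscapes. arXiv:2502.05896 (2025).\\[1mm]
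[8] M.E.~Dyer, A.M.~Frieze. On the complexity of computing the volume of a polyhedron. SIAM J. Comput. {\bf 17}, 967 (1988).\\[1mm]
[9] W.~Feller. An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd ed. Wiley, 1971.
\end{document}
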